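# Risk Neutral Forecasting with Heavy-Tailed Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skouras (1998) proved that the forecasting rule which maximises in-sample trading profit is strongly consistent. We find how fast it converges when returns may have infinite variance. Given consistency, a curvature condition and a $p$-th moment bound on returns near the decision boundary, $1<p<2$, the error is $o(N^{-(p-1)/(2p-1)})$ almost surely. For linear forecasts in a regular stationary ergodic location-scale model, this rate holds if and only if the innovations have a finite $p$-th moment. In that model a series test decides every regularly varying rate with exponent in $(0,1/3)$. If the innovations are attracted to a stable law of index $\alpha\in(1,2)$, we also obtain the joint limit law of the estimator, its in-sample gain and its out-of-sample loss. The limiting loss has a finite mean exactly when $\alpha>3/2$. No mixing condition is imposed.

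**Keywords:** Investment rules, Infinite variance, Strong laws, Discontinuous loss, Stable random fields.

**JEL:** C13, C22, C53, G11.

## 1 Introduction

Ever since Mandelbrot (1963) examined cotton prices, economists have disagreed about whether speculative returns have a finite variance. An investor who chooses a trading rule by its past profit has a particular stake in the answer, since one extreme return can decide which rule comes first.

Skouras (1998, Proposition 5) showed that a rule chosen in this way converges almost surely to the best rule in the model. He left open the speed of convergence and the distributions of the estimator and of its out-of-sample performance. This paper addresses these questions for returns that have a mean but possibly no variance.

With light tails much is now known. Kim and Pollard (1990) obtained the rate $N^{-1/3}$ and a limit law for discontinuous criteria with independent data and a square integrable envelope. Arcones (1994) gave a corresponding law of the iterated logarithm. Seo and Otsu (2018) allowed geometric $\beta$-mixing, for bounded criteria. The profit criterion reappears in Elliott and Lieli (2013) and in the regret bounds of Kitagawa and Tetenov (2018) and Kitagawa, Wang and Xu (2026).

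For heavy tails, Han and Wellner (2019) and Cortes, Greenberg and Mohri (2019) give risk bounds with independent data. Davis, Knight and Liu (1992) treat continuous criteria in autoregressions, and Frederiksen, Matsui and Pedersen (2026) treat tests that compare forecasts. For a discontinuous criterion with infinite variance, we know of no exact condition for an almost sure rate and no limit law.

We supply both, at the price of adding local conditions to those of Skouras. His proposition is an analogue of Kolmogorov's strong law. Our Propositions 2 and 3 are the analogues of its refinements by Marcinkiewicz and Zygmund (1937) and Feller (1946). The upper bound allows non-linear and misspecified models. The converse and the limit law are proved for linear forecasts in a location-scale model, which includes AR-GARCH returns traded on their last value.

Two general ideas are borrowed. Conditional densities replace mixing conditions, as in Wu and Mielniczuk (2002) and Block, Rakhlin and Shetty (2024). Extreme observations are treated as a Poisson process, as in Durrett and Resnick (1978).

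Section 2 sets out the estimator and the assumptions. Section 3 bounds the fluctuations of sample profits. Section 4 gives the rates, the limit law and a lower bound for all estimators. Longer proofs follow the conclusion.

## 2 Forecasting when returns are heavy-tailed

### 2.1 The investor's estimator

We observe pairs $(r_{t+1},x_t)$ of returns and predictors with common law $P$, where $E|r|<\infty$. A model $s(x,c)$, $c\in B\subseteq\mathbb R^K$, prescribes the position $d(x,c)=\mathbf 1[s(x,c)>0]$. Expected and sample profits are

$$\Pi(c)=E[r\,d(x,c)],\qquad \Pi^N(c)=\frac1N\sum_{t=1}^N r_{t+1}d(x_t,c).$$

**Definition 2.1** The **risk neutral estimator** $B^N$ is the set of maximisers of $\Pi^N$ on $B$. We write $|B^N-b|=\sup_{c\in B^N}|c-b|$.

This set is non-empty because $\Pi^N$ takes finitely many values. We start from the conclusion of Skouras's proposition.

**Assumption 2.1** An interior point $b$ of $B$ maximises $\Pi$, and $|B^N-b|\to0$ almost surely.

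Let $\Delta_h(r,x)=r[d(x,b+h)-d(x,b)]$. The letter $C$ denotes a constant that may change between lines. Probabilities are outer probabilities where necessary.

### 2.2 Returns near the decision boundary

Fix a filtration $(\mathcal G_t)$ and an integer $m\ge1$ such that $(r_{t+1},x_t)$ is $\mathcal G_{t+m}$-measurable. Let $P_t$ be the conditional law of this pair given $\mathcal G_t$, and let $P_t\varphi$ be the integral of $\varphi$ under it. With independent data we may take $m=1$ and $P_t=P$.

**Assumption 2.2** For some $\eta_0>0$ the model is defined within distance $2\eta_0$ of $b$. For $|c-b|\le\eta_0$ and $0<\eta\le\eta_0$, there is a Borel set $D(c,\eta)$ outside which all parameters within $\eta$ of $c$ prescribe the same position. For all $y>0$,

$$P_t\big(|r|>y,\ x\in D(c,\eta)\big)\le\eta\,T_t(y),\qquad E\,T_t(y)\le C_0\Pr(\bar r>y),\tag{1}$$

where $T_t(y)$ is $\mathcal G_t$-measurable and $\bar r\ge0$ is an integrable random variable.

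This is a quantitative form of Skouras's equicontinuity and boundary conditions. With independent data it holds if $s$ is uniformly Lipschitz in $c$, the variables $s(x,c)$ have uniformly bounded densities, and $\Pr(|r|>y\mid x)\le C\Pr(\bar r>y)$.

**Assumption 2.3** For a positive definite $V$ and $Q(h)=h'Vh/2$, we have $\Pi(b+h)-\Pi(b)=-Q(h)+o(|h|^2)$. Almost surely, for each $\theta>0$ there are $\eta>0$ and finite $C,N_0$, all possibly random, such that

$$\Big|\frac1N\sum_{t\le N}P_t\Delta_h+Q(h)\Big|\le\theta|h|^2+CN^{-2/3}\qquad(|h|\le\eta,\ N\ge N_0).\tag{2}$$

With independent data, (2) follows from the expansion of $\Pi$. Appendix B gives sufficient conditions for time series.

### 2.3 Linear forecasts in a location-scale model

The converse and the limit law use more structure.

**Assumption 2.4** For functions $z_t\in\mathbb R$ and $w_t\in\mathbb R^K$ of $x_t$,

$$s(x_t,b+h)=z_t+w_t'h,\qquad r_{t+1}=g_t(z_t)+\sigma_t(z_t)e_{t+1}.$$

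There are $\sigma$-fields $\mathcal F_{t-1}\subseteq\mathcal G_t\subseteq\mathcal F_t$ such that:

1. $x_t$ and $e_t$ are $\mathcal F_t$-measurable. The innovation $e_{t+1}$ is independent of $\mathcal F_t$ and is distributed as $e$, where $Ee=0$.
2. $w_t$ and the continuous random functions $g_t$ and $\sigma_t\ge0$ are $\mathcal G_t$-measurable.
3. Given $\mathcal G_t$, the variable $z_t$ has a continuous density $f_t$.
4. The sequence $(r_{t+1},x_t,f_t,g_t,\sigma_t)$ is stationary and ergodic.

**Assumption 2.5** Let $\bar f_t$ and $R_t$ be the maxima of $f_t$ and $1+|g_t|+\sigma_t$ on $|z|\le2\eta_0|w_t|$. Then $W_t=|w_t|\bar f_tR_t^2$ is integrable, and $|w_t|f_t(0)\sigma_t(0)>0$ with positive probability.

These two assumptions imply Assumption 2.2 with $m=2$. Take $D(c,\eta)=\{|z+w'(c-b)|\le\eta|w|\}$ and $\bar e=\max(1,|e|)$. The set has conditional probability at most $2\eta|w_t|\bar f_t$, and on it $|r_{t+1}|\le R_t\bar e_{t+1}$. So (1) holds with

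$$\bar r=R^*\bar e,\qquad R^*\ge1,\qquad E(R^*)^2<\infty.\tag{3}$$

Here $R^*$ is independent of $e$ and has the law of $R_t$ reweighted by $|w_t|\bar f_t$.

## 3 Statistical properties of sample profits

The noise in sample profits is

$$M_n(h)=\sum_{t\le n}\big[\Delta_h(r_{t+1},x_t)-P_t\Delta_h\big].$$

For $q\in(1,2)$ put $\psi(u)=\min(u,u^q)$ and $\Psi(\lambda)=E\psi(\bar r/\lambda)$. Then

$$a^{-q}\Psi(\lambda)\le\Psi(a\lambda)\le a^{-1}\Psi(\lambda)\qquad(a\ge1).\tag{4}$$

In the location-scale model, (3) gives $\Psi_e\le\Psi\le C\Psi_e$, where $\Psi_e(\lambda)=E\psi(\bar e/\lambda)$.

**Proposition 1** Let Assumption 2.2 hold.

(a) For $0<\eta\le\eta_0$ and $\lambda>0$,

$$\Pr\Big(\max_{n\le N}\sup_{|h|\le\eta}|M_n(h)|>\lambda\Big)\le CN\eta\,\Psi(\lambda).\tag{5}$$

(b) For $\eta,\theta>0$,

$$\Pr\Big(\max_{n\le N}\sup_{|h|\le\eta_0}\frac{|M_n(h)|}{|h|^2+\eta^2}>\theta N\Big)\le C_\theta N\eta\,\Psi(N\eta^2).\tag{6}$$

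The constants depend only on $q,K,m,C_0$ and, in (b), on $\theta$.

Proof: See Appendix A.

The right side of (5) is the bound one would have for a single sum of $N\eta$ centred copies of $\bar r$. Searching over the model costs only a constant. A logarithmic factor here would spoil the exact conditions below.

## 4 Estimation of the best predictor

### 4.1 Almost sure rates of convergence

Let $\delta_N$ be regularly varying with index $-\gamma$, where $0<\gamma<1/3$. Put

$$A_N=N\delta_N^2,\qquad\Phi(y)=\sum_N\delta_N\mathbf 1[A_N<y],\qquad p=\frac{1-\gamma}{1-2\gamma}\in(1,2).$$

About $N\delta_N$ observations lie within $\delta_N$ of the boundary. Moving the parameter that far costs a total expected profit of order $A_N$. The rate should therefore depend on how often one of these observations has a return larger than $A_N$.

We use standard facts from Bingham, Goldie and Teugels (1987, Chapter 1). By Karamata's theorem, $\sum_{t\le N}\delta_t\sim N\delta_N/(1-\gamma)$. Hence $\Phi$ is regularly varying with index $p$, and $\Phi(A_N)\asymp N\delta_N$. Fix $q\in(p,2)$. Potter's bounds give, for large $y$ and $\lambda$,

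$$C^{-1}\psi(y/\lambda)\le\Phi(y)/\Phi(\lambda)\le C\max\{1,(y/\lambda)^2\}.\tag{7}$$

Asymptotically equivalent sequences $\delta_N$ give equivalent functions $\Phi$. In the proofs we may thus assume that $\delta_N$ decreases and $A_N$ increases.

**Proposition 2** Let Assumptions 2.1–2.3 hold and let $\delta_N$ be as above. If

$$\sum_N\delta_N\Pr(\bar r>N\delta_N^2)<\infty,$$

then almost surely $|B^N-b|=o(\delta_N)$ and $\sup_{c\in B^N}[\Pi(b)-\Pi(c)]=o(\delta_N^2)$. For $\delta_N=N^{-(p-1)/(2p-1)}$ the condition is $E\bar r^{\,p}<\infty$.

Proof: Let $4v$ be the smallest eigenvalue of $V$. A maximiser earns at least as much as $b$ in the sample. By Assumptions 2.1 and 2.3, almost surely, for large $N$ every $b+h\in B^N$ satisfies $|h|\le\eta_0$ and

$$v|h|^2\le M_N(h)/N+O(N^{-2/3}).\tag{8}$$

Now let $N$ run through the powers of two. We claim that

$$\sum_{N=2^k}N\delta_N\,\psi(y/A_N)\le C(1+\Phi(y)).$$

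Terms with $A_N<y$ equal $y/\delta_N$ and eventually grow geometrically. The others equal $y^qN\delta_N/A_N^q$ and eventually decay geometrically, because $q>p$. The sum is thus at most a constant times the terms where $A_N$ crosses $y$, which proves the claim.

The series in the statement equals $E\Phi(\bar r)$. So the bounds (6), with $N=2^k$ and $\eta=\delta_N$, are summable. By the Borel–Cantelli lemma, for each $\theta>0$ and all large $N$,

$$|M_N(h)|/N\le2\theta(|h|^2+\delta_N^2)\qquad(|h|\le\eta_0).$$

Insert this in (8), use $N^{-2/3}=o(\delta_N^2)$, and let $\theta\downarrow0$ along a sequence. The statement about profits follows from Assumption 2.3. For the power rate, $\Phi(y)\asymp y^p$. ■

In the location-scale model the condition is exact.

**Proposition 3** Let Assumptions 2.1 and 2.3–2.5 hold. Let $\delta_N$ be regularly varying with index in $(-1/3,0)$. Almost surely, for every choice of $c_N\in B^N$,

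$$\limsup_{N\to\infty}\frac{|c_N-b|}{\delta_N}=\begin{cases}0&\text{if }\sum_N\delta_N\Pr(|e|>N\delta_N^2)<\infty,\\[2pt]\infty&\text{otherwise.}\end{cases}$$

In particular, for $1<p<2$,

$$N^{(p-1)/(2p-1)}\,|B^N-b|\to0\ \text{ almost surely}\quad\Longleftrightarrow\quad E|e|^p<\infty.$$

Proof: See Appendix A.

No regularity of the tail of $e$ is required. If $\Pr(|e|>y)\asymp y^{-\alpha}$ with $1<\alpha<2$, the test says that the error is $o\big(N^{-(\alpha-1)/(2\alpha-1)}(\log N)^a\big)$ exactly when $a>1/(2\alpha-1)$.

**Example 4.1** Consider the forecast $s=c+r_t$ from Skouras's simulations, with returns

$$r_{t+1}=\phi_0+\phi_1r_t+\sigma_te_{t+1},\qquad\sigma_t^2=\omega+(a_1e_t^2+a_2)\sigma_{t-1}^2.$$

Let $0<\phi_1<1$, $\omega>0$, $a_1,a_2\ge0$ and $E(a_1e^2+a_2)^{1/2}<1$. Let the innovations be independent and centred, with a common positive continuous density $f_e(u)\le C/(1+u^2)$. Let $B$ be a compact interval with $b=\phi_0/\phi_1$ in its interior. Appendix B verifies all our assumptions.

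With Student innovations on $3/2$ degrees of freedom, the critical exponent is $1/4$. With standard normal innovations, $a_1>0$ and $a_1+a_2=1$, returns again have infinite variance, yet every exponent below $1/3$ is attained. High volatility makes a return near the threshold unlikely, so only the tail of the innovation matters. □

### 4.2 Asymptotic distribution of the estimator and its profits

**Assumption 4.1** The function $\Pr(|e|>y)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$, and $\Pr(e>y)/\Pr(|e|>y)\to\beta\in[0,1]$.

Choose $\delta_N$ so that $A_N=N\delta_N^2\to\infty$ and

$$N\delta_N\Pr(|e|>A_N)\to1.\tag{9}$$

Such a sequence exists by asymptotic inversion. It is regularly varying with index $-(\alpha-1)/(2\alpha-1)$.

Define a measure $\nu$ on $\mathbb R\setminus\{0\}$ by $\nu(y,\infty)=\beta y^{-\alpha}$ and $\nu(-\infty,-y)=(1-\beta)y^{-\alpha}$. On $\mathbb R^K\setminus\{0\}$ put

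$$\Lambda(F)=E\big[f_t(0)\sigma_t(0)^\alpha\mathbf 1[w_t\in F]\big].$$

Assumption 2.5 gives $0<\int|w|\,d\Lambda<\infty$. Let $\mathcal N$ be a Poisson process of points $(\zeta,w,y)$ with intensity $\mu=d\zeta\otimes\Lambda\otimes\nu$. With $\chi_h=\mathbf 1[\zeta+w'h>0]-\mathbf 1[\zeta>0]$, set

$$Z^\kappa(h)=\int_{|y|>\kappa}y\,\chi_h\,d(\mathcal N-\mu),\qquad Z=\lim_{\kappa\downarrow0}Z^\kappa.$$

This is a stable field of Lévy–Chentsov type (Samorodnitsky and Taqqu 1994, Chapter 8). It jumps across random hyperplanes, each representing an extreme return that some rules capture and others miss. For a single threshold it is a two-sided stable Lévy process. Its maximum against a parabola is then familiar from Burgers turbulence (Bertoin 1999).

**Proposition 4** Let Assumptions 2.1, 2.3–2.5 and 4.1 hold.

(a) The limit $Z$ exists in probability, uniformly on bounded sets. Almost surely $S=\sup_h[Z(h)-Q(h)]$ is finite, and all maximising sequences converge to one point $\xi$.

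(b) For every measurable choice of $c_N\in B^N$,

$$\left(\frac{c_N-b}{\delta_N},\ \frac{\Pi^N(c_N)-\Pi^N(b)}{\delta_N^2},\ \frac{\Pi(b)-\Pi(c_N)}{\delta_N^2}\right)\ \Rightarrow\ \big(\xi,\ S,\ Q(\xi)\big).$$

Proof: See Appendix A.

The second coordinate is the apparent gain over the best rule, and the third is the true loss. The proof also shows that

$$\Pr\Big(\sup_{|h|\le H}|Z(h)|>\lambda\Big)\le CH\lambda^{-\alpha}.\tag{10}$$

**Proposition 5** Under the same assumptions, $\Pr(|\xi|\ge H)\asymp H^{1-2\alpha}$ as $H\to\infty$. Hence $EQ(\xi)<\infty$ if and only if $\alpha>3/2$. In that case

$$ES=(2\alpha-1)\,EQ(\xi).$$

Proof: Apply (10) with radii $2^iH$ and sum over $i\ge0$. Outside an event of probability $CH^{1-2\alpha}$, we have $|Z(h)|\le v(|h|^2+H^2)$ for all $h$. Then $Z-Q\le v(H^2-|h|^2)$. Since $S\ge0$, this forces $|\xi|\le H$ and $S\le vH^2$.

For the lower bound suppose $\beta>0$; otherwise reverse the signs of $\zeta$, $y$ and $h$. The region

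$$\{-2H|w|<\zeta<-H|w|,\quad y>(2+2\|V\|)H^2\}$$

has $\mu$-measure proportional to $H^{1-2\alpha}$. Consider the event that it contains exactly one point, and that the field without this point is bounded in absolute value by $H^2$ on $|h|\le2H$. By Mecke's formula and (10), its probability is asymptotic to that measure. On this event $Z-Q\le H^2$ for $|h|\le H$, while $Z-Q>H^2$ at $2Hw/|w|$. So $|\xi|\ge H$.

The map $(\zeta,y)\mapsto(\zeta/a,a^{-1/\alpha}y)$ preserves $\mu$, so $Z(a\,\cdot)$ has the law of $a^{1/\alpha}Z$. Consequently $S_\lambda=\sup(Z-\lambda Q)$ has the law of $\lambda^{-1/(2\alpha-1)}S$. Also $S_\lambda\ge S-(\lambda-1)Q(\xi)$. For $\alpha>3/2$ all these variables are integrable. Take expectations and let $\lambda\to1$ from each side. ■

The Brownian version of this identity, with factor 3, is known (Janson 2013; Pimentel 2014).

### 4.3 Comparison with other estimators

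If only a moment bound is known, the exponent cannot be improved by changing the estimator. Fix $p\in(1,2)$ and $\gamma=(p-1)/(2p-1)$. Take independent data, $x$ uniform on $B=[-1,1]$, and $s=x-c$. Let $\mathcal P_p$ contain the laws for which $E(|r|^p\mid x)\le4$ and $E(r\mid x)$ has derivative in $[1/2,2]$ and a zero $b\in[-1/2,1/2]$.

**Proposition 6** Uniformly over $\mathcal P_p$, we have $\Pr(|B^N-b|>HN^{-\gamma})\le CH^{1-2p}$. For large $N$, every estimator errs by at least $(6N)^{-\gamma}/2$ with probability at least $1/4$ under some law in $\mathcal P_p$.

Proof: Assumption 2.2 holds with $\eta_0=2$ and $\Pr(\bar r>y)=\min(1,4y^{-p})$. Thus $\Psi(\lambda)\le C\lambda^{-p}$ for $q>p$. Also $\Pi(b)-\Pi(c)\ge(c-b)^2/8$ on $B$. The upper bound follows from (6) with $\theta=1/16$ and $\eta=HN^{-\gamma}$.

For the lower bound we localise the two-point argument for heavy-tailed means (Devroye *et al.* 2016). Put $\delta=(6N)^{-\gamma}$ and $\pi=\delta^{p/(p-1)}$. Choose a smooth $k:\mathbb R\to[0,1]$, supported in $[-2,4]$, with $k(1)=1$ and $|k'|\le1/2$. Let $I$ be an independent Bernoulli variable with mean $\pi$. Compare

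$$r=x\qquad\text{and}\qquad r=x-\delta\,k(x/\delta)\,I/\pi.$$

Both laws belong to $\mathcal P_p$ for large $N$, with $b=0$ and $b=\delta$ respectively. The two samples differ with probability at most $3N\delta\pi=1/2$. When they agree, any estimate is at least $\delta/2$ from one of the two parameters. ■

**Remark 1** *Skouras also proposed an estimator that replaces $r$ by a bounded variable, using extra knowledge of the distribution, and suggested that it might be more efficient. If that criterion satisfies Assumptions 2.1–2.3, Proposition 2 gives it every exponent below $1/3$. In the setting of Proposition 4 its advantage is then a power of $N$.*

## 5 Conclusion

Under local curvature and boundary conditions, strong consistency of the risk neutral estimator extends to a scale of almost sure rates. For linear forecasts in our location-scale model, each rate is equivalent to a moment condition on the innovations. With regularly varying tails of index between one and two, the estimator and its profits have a limit driven by a stable field.

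Several questions remain. We have not proved the converse or the limit law for non-linear forecasts. The series test excludes the endpoint exponent $1/3$. Confidence sets would require an estimate of the limit law, which we have not constructed.

## 6 Appendices

### Appendix A: Proofs of the longer propositions

**Proof of Proposition 1**

We use Rosenthal's inequality for martingale differences $X_t$, combined with Doob's inequality (Hall and Heyde 1980, Chapter 2). For $k\ge2$,

$$E\max_n\Big|\sum_{t\le n}X_t\Big|^k\le C_k\,E\Big(\sum_tE(X_t^2\mid\text{past})\Big)^{k/2}+C_k\sum_tE|X_t|^k.$$

(a) Splitting the indices into residue classes modulo $m$ and using (4), we may assume $m=1$. Write

$$r=r\mathbf 1[|r|>\lambda]+\lambda\sum_{j\ge0}2^{-j}\rho_j,\qquad\rho_j=\frac{2^jr}{\lambda}\,\mathbf 1\big[2^{-j-1}<|r|/\lambda\le2^{-j}\big].$$

The first term contributes at most $\sum_t(U_t+P_tU)$ to the supremum, where $U=|r|\mathbf 1[|r|>\lambda,\ x\in D(b,\eta)]$. By (1) this has mean at most $2C_0N\eta\lambda\Psi(\lambda)$. It therefore exceeds $\lambda$ with probability at most $2C_0N\eta\Psi(\lambda)$.

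Fix a layer $j$ and put $n_j(t)=\eta\sum_{i\le t}T_i(\lambda2^{-j-1})$. Delete its terms from the first time that $n_j(t)>2^{qj}$ onwards. The decision at time $t$ is $\mathcal G_t$-measurable. Some term is deleted with probability at most $2^{-qj}En_j(N)$.

Cover the ball $|c-b|\le\eta$ by at most $C2^{qjK}$ balls of radius $\eta2^{-qj}$, with centres $c_i$ in that ball. To each centre attach two martingales, obtained by conditionally centring the retained values of

$$\rho_j\,[d(x,c_i)-d(x,b)]\qquad\text{and}\qquad|\rho_j|\,\mathbf 1[x\in D(c_i,\eta2^{-qj})].$$

By (1), the conditional means of the second variable sum to at most 1. Hence, throughout the $i$-th ball, the centred sum for layer $j$ is bounded in absolute value by 2 plus the absolute values of these two martingales.

Both variables are bounded by 1 in absolute value. For each, the conditional probabilities of being non-zero sum to at most $\min\{n_j(N),2^{qj}\}$. So the maximum of each martingale has $k$-th moment at most $C2^{qj(k/2-1)}En_j(N)$.

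Choose $\tau\in(q/2,1)$ and $k\ge2$ with $k(\tau-q/2)\ge qK$. The probability that any of these martingales exceeds $2^{\tau j}$ in absolute value is at most

$$C\,2^{qjK}\,2^{qj(k/2-1)}\,2^{-\tau jk}\,En_j(N)\le C2^{-qj}En_j(N).$$

Summed over the layers, the exceptional probabilities are at most

$$CN\eta\sum_j2^{-qj}\Pr(\bar r>\lambda2^{-j-1})\le CN\eta\Psi(\lambda).$$

Outside all the exceptional events, the supremum in (5) is at most $\lambda+\lambda\sum_j2^{-j}(2+2\cdot2^{\tau j})=C\lambda$. Rescaling $\lambda$ with (4) proves (a).

(b) Apply (a) with radius $\min(2^i\eta,\eta_0)$ and level $\theta N4^{i-1}\eta^2$, for $i\ge0$. By (4), the $i$-th probability is at most $C_\theta2^{-i}N\eta\Psi(N\eta^2)$. For any $h$, the least $i$ with $2^i\eta\ge|h|$ satisfies $4^{i-1}\eta^2\le|h|^2+\eta^2$. Summing over $i$ gives (6). ■

**Proof of Proposition 3**

If the series converges, then $E\Phi(\bar e)<\infty$. By (3) and (7), $E\Phi(\bar r)<\infty$, so Proposition 2 applies.

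Suppose now that $E\Phi(\bar e)=\infty$. A new return is sure to move the estimator if it outweighs both the curvature and the accumulated noise. The noise may be much larger than $A_t$. We therefore let $a_t$ be the smallest number with

$$a_t\ge A_t,\qquad t\delta_t\Psi_e(a_t)\le1.$$

This sequence increases to infinity. The following lemma shows that raising the level to $a_t$ preserves divergence.

**Lemma A:** For every $L\ge1$, $\sum_t\delta_t\Pr(\bar e>La_t)=\infty$.

Proof of Lemma A: We have $a_t<y$ exactly when $A_t<y$ and $t\delta_t<1/\Psi_e(y)$. Each condition defines an initial segment of the integers. So, for large $y$,

$$\sum_t\delta_t\mathbf 1[a_t<y]\asymp\Phi_*(y):=\min\{\Phi(y),1/\Psi_e(y)\}.$$

Since $\Phi_*(y/L)\asymp\Phi_*(y)$, it suffices to show that $E\Phi_*(\bar e)=\infty$.

The inequality $\psi(u)\psi(u')\le\psi(uu')$ gives $\psi(y/\lambda)\Psi_e(y)\le\Psi_e(\lambda)$. Together with (7) and $1/\Phi_*\le\Psi_e+1/\Phi$, this yields

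$$\psi(y/\lambda)\le\Phi_*(y)\big[\Psi_e(\lambda)+C/\Phi(\lambda)\big]$$

for $y,\lambda\ge y_0$, whenever $y_0$ is large. Integrating over $y=\bar e$,

$$\Psi_e(\lambda)\le(y_0/\lambda)^q+E\big[\Phi_*(\bar e);\,\bar e>y_0\big]\,\big[\Psi_e(\lambda)+C/\Phi(\lambda)\big].$$

If $E\Phi_*(\bar e)$ were finite, we could choose $y_0$ to make the expectation at most $1/2$. Since $q>p$, it would follow that $\Psi_e\le C/\Phi$ for large arguments. Then $\Phi_*\asymp\Phi$, contradicting $E\Phi(\bar e)=\infty$. ■

Return to the proposition and fix $H\ge1$. Let $\Gamma_t\in\mathcal G_t$ be the event that $1/\ell\le|w_t|\le\ell$ and that

$$f_t\ge1/\ell,\qquad\sigma_t\ge1/\ell,\qquad|g_t|\le\ell\qquad\text{on }[-1/\ell,1/\ell].$$

By Assumption 2.5 and continuity, we can fix $\ell\ge1$ with $\Pr(\Gamma_t)>0$.

Take $L$ large. By Lemma A, the weights $p_t=\delta_t\Pr(e>\ell(2L+3)a_t)$ have infinite sum, or the same is true with $-e$ in place of $e$. We treat the first case. The second is identical after reversing the signs of $z_t$, $r_{t+1}$ and $h^*$ below. Define

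$$O_t=\sup_{|h|\le2H\delta_t}\Big|\sum_{i\le t-2}\Delta_h(r_{i+1},x_i)\Big|,$$

$$X_t=\{|r_t|>a_t,\ |z_{t-1}|\le2H\delta_t|w_{t-1}|\},\qquad I_t=\{-2H\delta_t|w_t|<z_t<-H\delta_t|w_t|\}.$$

The variable $O_t$ is $\mathcal G_t$-measurable. By (2), its drift part is eventually at most a non-random multiple of $A_t$. By (4), (5) and the definition of $a_t$, we obtain $\limsup_t\Pr(O_t>La_t)\le C/L$, with $C$ independent of $L$.

By (1), $\Pr(X_t)=o(\delta_t)$. On $\Gamma_t$, for large $t$, we have $\Pr(I_t\mid\mathcal G_t)\ge2k_0\delta_t$, where $k_0=H/(2\ell^2)$. Let

$$F_t=\{O_t>La_t\}\cup\{\Pr(X_t\mid\mathcal G_t)>k_0\delta_t\}.$$

Then $F_t\in\mathcal G_t$, and Markov's inequality gives $\limsup_t\Pr(F_t)\le C/L$. Finally put

$$J_t=\Gamma_t\cap F_t^c\cap I_t\cap X_t^c\cap\{e_{t+1}>\ell(2L+3)a_t\}.$$

Since $e_{t+1}$ is independent of $\mathcal F_t$, for large $t$ we have

$$\Pr(J_t\mid\mathcal G_t)\ge k_0\,p_t\,\mathbf 1[\Gamma_t\setminus F_t].$$

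The weights $p_t$ are non-increasing. The ergodic theorem and summation by parts show that the $p_t$-weighted averages of $\mathbf 1[\Gamma_t]$ converge almost surely to $\Pr(\Gamma_t)$. By Fatou's lemma, the lower limit of the weighted averages of $\mathbf 1[F_t]$ has mean at most $C/L$. It is therefore below $\Pr(\Gamma_t)$ with probability at least $1-C/L$. On that event $\sum_t\Pr(J_t\mid\mathcal G_t)=\infty$.

Now $J_t\in\mathcal G_{t+2}$. Lévy's conditional Borel–Cantelli lemma, applied separately to even and odd $t$, shows that $J_t$ occurs infinitely often with probability at least $1-C/L$.

Suppose $J_t$ occurs with $t$ large. The first $t-1$ observations contribute at most $(L+1)a_t$ in absolute value to $\sum\Delta_h$, for all $|h|\le2H\delta_t$. Observation $t$ contributes zero for $|h|\le H\delta_t$. At $h^*=2H\delta_tw_t/|w_t|$ it contributes $r_{t+1}>2(L+1)a_t$. Thus $b+h^*$ beats every parameter within $H\delta_t$ of $b$, and none of these belongs to $B^t$.

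Let $L\to\infty$ and then $H\to\infty$. ■

**Proof of Proposition 4**

Write $\delta=\delta_N$ and $A=A_N$, and fix $q\in(\alpha,2)$. Karamata's theorem and (9) give, for fixed $\lambda,\kappa>0$,

$$N\delta\,\Psi_e(\lambda A)\to C_1\lambda^{-\alpha},\qquad N\delta\,E\min(\bar e/A,\kappa)^q\to C_2\kappa^{q-\alpha}.\tag{11}$$

Put $Z_N(h)=M_N(\delta h)/A$ and $Y_N(h)=[\Pi^N(b+\delta h)-\Pi^N(b)]/\delta^2$. By (2), $Y_N=Z_N-Q+o(1)$ almost surely, uniformly on bounded sets. Let $Z_N^\kappa$ be defined like $Z_N$, with $r$ replaced by $r\mathbf 1[|r|>\kappa A]$.

*Step 1: conditional intensities.* Fix $H$ and $\kappa$. Consider the points $\omega_t=(z_t/\delta,w_t,r_{t+1}/A)$ that fall in

$$\mathcal R=\{w\ne0,\ |\zeta|\le H|w|,\ |y|>\kappa\},$$

a set of finite $\mu$-measure. Let $\varphi$ be continuous on $\mathcal R$ and zero elsewhere, with $|\varphi|\le C|y|$. Then $E[\varphi(\omega_t)\mid\mathcal G_t]=N^{-1}\int u_{N,t}(\zeta)\,d\zeta$, where

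$$u_{N,t}(\zeta)=f_t(\delta\zeta)\,N\delta\,E_e\,\varphi\Big(\zeta,w_t,\frac{g_t(\delta\zeta)+\sigma_t(\delta\zeta)e}{A}\Big)$$

and $E_e$ integrates over $e$ alone. By regular variation, with Karamata's theorem controlling large $|y|$, this converges pointwise to $f_t(0)\sigma_t(0)^\alpha\int\varphi(\zeta,w_t,y)\,\nu(dy)$.

Since $|\varphi|\le C\psi(|y|)$, (11) bounds $|u_{N,t}|$ by $C\bar f_tR_t^2\,\mathbf 1[|\zeta|\le H|w_t|]$. The convergence therefore holds in $L^1(d\zeta\otimes\Pr)$. Stationarity and the ergodic theorem give

$$\sum_{t\le N}E[\varphi(\omega_t)\mid\mathcal G_t]\to\int\varphi\,d\mu\ \text{ in }L^1,\qquad E[|\varphi(\omega_t)|\mid\mathcal G_t]\le CW_t/N.\tag{12}$$

Take $\varphi=y$ on $\mathcal R$. Because $|\chi_h|\le1$ and $\int\chi_h\,d\zeta=w'h$, the same $L^1$ convergence shows that the centring term of $Z_N^\kappa$ converges in probability to that of $Z^\kappa$, uniformly on $|h|\le H$. The latter is linear in $h$.

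*Step 2: the Poisson limit.* Let $\varphi\ge0$ be bounded and continuous on $\mathcal R$ and zero elsewhere. Put

$$I_t=1-\exp\{-\varphi(\omega_t)\},\qquad p_t=E(I_t\mid\mathcal F_t),\qquad\lambda=\int(1-\exp\{-\varphi\})\,d\mu.$$

By (12), $\sum_tE(p_t\mid\mathcal G_t)\to\lambda$. Terms with $R_t>\ell$ contribute at most $CE[W_t;R_t>\ell]$ to $E\sum_tp_t$, which is small for large $\ell$.

For the remaining terms, $p_t\le\Pr(\ell\bar e>\kappa A)\to0$, so the expected sum of their squares tends to zero. The variables $[p_t-E(p_t\mid\mathcal G_t)]\mathbf 1[R_t\le\ell]$ are martingale differences, so their sum tends to zero in $L^2$. Letting $\ell\to\infty$, we find $\sum p_t\to\lambda$ and $\sum p_t^2\to0$ in probability. Hence $\prod(1-p_t)\to\exp(-\lambda)$.

Stop the martingale $\prod(1-I_t)/(1-p_t)$ just before its denominator falls below $\exp(-\lambda)/2$. This stopping is predictable and occurs with vanishing probability. The stopped martingale is uniformly bounded and has mean one. Therefore $E\prod(1-I_t)\to\exp(-\lambda)$.

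The limit is the Laplace functional of $\mathcal N$. Convergence of these functionals for all bounded continuous $\varphi\ge0$ implies convergence in distribution of finite point processes on a Polish space (Daley and Vere-Jones 2008, Section 11.1). So the points in $\mathcal R$ converge to those of $\mathcal N$.

*Step 3: continuity of suprema.* Let $F$ be a closed box or ball within $|h|\le H$, and let $G$ be continuous. For finitely many fixed $(w_i,y_i)$ put

$$U(\zeta)=\sup_{h\in F}\Big\{\sum_iy_i\mathbf 1[\zeta_i+w_i'h>0]+G(h)\Big\}.$$

Let $\iota$ be the vector of signs of the $y_i$. The function $\rho\mapsto U(\zeta+\rho\iota)$ is monotone, so it has at most countably many discontinuities. By Fubini's theorem it is continuous at $\rho=0$ for almost every $\zeta$.

A sufficiently small change in the $(\zeta_i,w_i)$ leaves the supremum between $U(\zeta-\rho\iota)$ and $U(\zeta+\rho\iota)$. Small changes in the $y_i$, and uniformly small changes in $G$, have a small effect. The term $\sum y_i\mathbf 1[\zeta_i>0]$ is continuous when no $\zeta_i$ is zero.

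Under $\mathcal N$, the $\zeta_i$ have a joint density given the other coordinates. The continuous mapping theorem thus gives joint convergence of finitely many suprema of $Z_N^\kappa-Q$ to those of $Z^\kappa-Q$. The same argument applies to $\pm Z_N^\kappa$ and $\pm(Z_N^\kappa-Z_N^{\kappa'})$.

*Step 4: small returns.* The returns $r\mathbf 1[|r|\le\kappa A]$ satisfy (1) with $\min(\bar r,\kappa A)$ in place of $\bar r$. By (3), (5) and (11), for every $\theta>0$,

$$\limsup_N\Pr\Big(\sup_{|h|\le H}|Z_N-Z_N^\kappa|>\theta\Big)\le CH\theta^{-q}\kappa^{q-\alpha}.\tag{13}$$

By Step 3, $Z^\kappa$ is then Cauchy in probability in the supremum norm on each ball. This proves that $Z$ exists.

Letting first $N\to\infty$ and then $\kappa\to0$, we obtain joint convergence of suprema of $Y_N$ over finitely many closed boxes and balls to those of $Y=Z-Q$. Suprema of $|Z_N|$ converge in the same way, so (5) and (11) give (10). By the Borel–Cantelli lemma, $Z(h)=o(|h|^2)$ almost surely as $|h|\to\infty$.

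*Step 5: uniqueness.* We use a convexity argument in the spirit of Pimentel (2014). The function $J(a)=\sup_h\{Y(h)+a'Vh\}$ is finite and convex. Maximising sequences for $Y$ are bounded, and each of their limit points $h$ satisfies $Vh\in\partial J(0)$. It suffices to show that $J$ is almost surely differentiable at zero.

The shift $\zeta\mapsto\zeta+w'a_0$ preserves $\mu$, so $Z(a_0+\cdot)-Z(a_0)$ has the law of $Z$. Expanding the quadratic gives

$$J(a_0+a)=Z(a_0)+Q(a_0)+a'Va_0+\tilde J(a),$$

where $\tilde J$ has the law of $J$. The probability of differentiability at $a_0$ is thus the same for all $a_0$. A convex function is differentiable almost everywhere, so this probability is one by Fubini's theorem. Part (a) follows.

*Step 6: the maximiser.* Let $h_N=(c_N-b)/\delta$ and $S_N=Y_N(h_N)$. With $\eta=H\delta$ and $H\ge1$, the bound (6) is at most $C_\theta/H$, by (4) and (11). Together with (8), this shows that $(h_N,S_N)$ is tight.

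Let $F$ be a compact box and $F'$ a compact interval. For any ball $|h|\le H$ containing $F$, Step 4 gives

$$\limsup_N\Pr(h_N\in F,\ S_N\in F')\le\Pr\Big(\sup_FY=\sup_{|h|\le H}Y\in F'\Big).$$

As $H\to\infty$, part (a) bounds the limit of the right side by $\Pr(\xi\in F,\ S\in F')$. Approximating open boxes from inside, we see that every subsequential limit law is dominated on boxes by the law of $(\xi,S)$. Both are probability measures, so they are equal. The third coordinate in (b) follows from the expansion of $\Pi$. ■

### Appendix B: Sufficient conditions for the assumptions

In the next two paragraphs, Assumptions 2.4 and 2.5 hold.

**Consistency (Assumption 2.1).** Suppose $B$ is compact and the interior point $b$ is the unique maximiser of $\Pi$. The conditional density gives $\Pr(s(x_t,c)=0)=0$ for each $c$. The payoff is therefore almost surely continuous at each $c$, and it is dominated by $|r|$. The usual finite covering argument and the ergodic theorem give uniform convergence of $\Pi^N$ to the continuous function $\Pi$. Consistency follows.

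**Curvature (Assumption 2.3).** Put $G_t=f_tg_t$. It is enough that $G_t$ be differentiable at zero, that $V=E[G_t'(0)w_tw_t']$ be positive definite, and that

$$E\Big[|w_t|^2\sup_{0<|z|\le\eta_0|w_t|}\frac{|G_t(z)-G_t(0)|}{|z|}\Big]<\infty,\qquad\sum_{t\le N}G_t(0)w_t=O(N^{2/3})\ \text{ a.s.}$$

Indeed, $P_t\Delta_h=\int_{-w_t'h}^0G_t(z)\,dz$. For $|h|\le\eta$ this differs from

$$G_t(0)w_t'h-\tfrac12G_t'(0)(w_t'h)^2$$

by at most $|h|^2\rho_t(\eta)$, where $\rho_t(\eta)$ is stationary and $E\rho_t(\eta)\to0$ as $\eta\to0$, by dominated convergence. The ergodic theorem controls the quadratic term and the remainder. The averaged linear term is $O(N^{-1/3})|h|\le\theta|h|^2+O(N^{-2/3})$. This gives (2). The last displayed condition also forces $E[G_t(0)w_t]=0$, so taking expectations gives the expansion of $\Pi$.

If the forecast has the sign of $E(r_{t+1}\mid\mathcal F_t)$, continuity gives $G_t(0)=0$. The condition on the sum is then automatic.

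**Example 4.1.** Iterating the recursions gives a stationary ergodic solution with

$$E\sigma_t\le\sqrt\omega\sum_{k\ge0}\big[E(a_1e^2+a_2)^{1/2}\big]^k<\infty,$$

and hence $E|r_t|<\infty$. Let $\mathcal F_t$ be generated by the innovations up to $t$, and let $\mathcal G_t=\mathcal F_{t-1}$. Take $w_t=1$, $z_t=r_t+b$ and $m_t=b+\phi_0+\phi_1r_{t-1}$. Then $g_t(z)=\phi_1z$ and

$$f_t(z)=\frac1{\sigma_{t-1}}f_e\Big(\frac{z-m_t}{\sigma_{t-1}}\Big),\qquad\sigma_t(z)^2=\omega+a_1(z-m_t)^2+a_2\sigma_{t-1}^2.$$

Since $\sigma_{t-1}^2\ge\omega$,

$$\bar f_t\le\frac{C\sigma_{t-1}}{\sigma_{t-1}^2+m_t^2},\qquad R_t^2\le C(\sigma_{t-1}^2+m_t^2).$$

So $W_t\le C\sigma_{t-1}$ is integrable. Also $\bar f_t$ is bounded, $G_t(0)=0$ and $V=\phi_1Ef_t(0)>0$. Positivity of the density makes $b$ the unique maximiser, and the two preceding paragraphs apply.
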